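# A Sharp Threshold for Estimating the Covering Number of a Generative Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalal, Karmalkar, Dimakis and Price showed that the logarithm of an approximate covering number governs the measurement complexity of a prior. They asked whether it can be estimated or bounded for a neural generative model. We allow a factor $c$ of slack in the radius and a factor $b$ in the logarithm, and find a sharp threshold at $1/c^2+1/b=1$. When the sum is below one, lower bounds on the covering number have efficient interactive proofs. When it is above one, such proofs need exponentially many queries to the generator, unconditionally. On that side, under the Small Set Expansion Hypothesis, estimation is NP-hard even for invertible networks with two hidden layers. Under Learning With Errors, no polynomial-time estimator exists on either side.

## 1 Introduction

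In Bayesian compressed sensing, a signal $x^*\sim P$ in $\mathbb R^n$ is to be recovered from $m$ noisy linear measurements $y=Ax^*+\xi$. Jalal et al. (2021) related the necessary $m$ to the *approximate covering number* $\mathrm{Cov}_{\eta,\delta}(P)$, the least number of Euclidean balls of radius $\eta$ whose union has mass at least $1-\delta$. At noise level $\eta$, posterior sampling reaches error $O(\eta)$ from $O(\log \mathrm{Cov}_{\eta,\delta}(P))$ Gaussian measurements. Up to a logarithm of the signal-to-noise ratio, error $\eta$ requires about $\log\mathrm{Cov}_{3\eta,4\delta}(P)$ measurements.

To choose $m$ from these theorems, one has to know the covering number. Their paper closes by asking whether it can be estimated or bounded when $P$ is the law $P_G$ of $G(z)$, for a neural network $G$ and a standard Gaussian seed $z$.

The recovery theorems already lose constants in the radius, the failure probability and the logarithm. We therefore give the estimator slack in all three. Fix rational constants $c,b>1$ and $0<\delta<\delta'<1$.

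**Definition 1.1.** An instance of $\mathrm{GapCov}(c,b)$ consists of a ReLU network $G$ with rational weights, a rational $\eta>0$, and an integer $k$. The task is to distinguish

- **Small** (yes): $\log\mathrm{Cov}_{\eta,\delta}(P_G)\le k$;
- **Large** (no): $\log\mathrm{Cov}_{c\eta,\delta'}(P_G)> bk$.

Throughout, $k\ge k_0$ for a sufficiently large constant $k_0=k_0(c,b,\delta,\delta')$.

We also consider a black-box version, where $G:\{0,1\}^d\to\{\pm1\}^n$ is an oracle and the seed is uniform.

**Definition 1.2.** In a *$w$-query proof system*, the verifier announces its random coins and an all-powerful prover sends a message. The verifier then makes at most $w$ queries to $G$ and decides. On Large instances, some prover must be accepted with probability at least $2/3$. On Small instances, every prover must be accepted with probability at most $1/3$.

### 1.1 Contributions

Our main theorem locates the amount of slack at which the complexity of the problem changes.

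**Theorem 1.3.** *If $1/c^2+1/b<1$, then:*

1. *The black-box problem has a proof system with polynomially many queries.*
2. *$\mathrm{GapCov}(c,b)$ is in $\mathsf{coAM}$, and is in $\mathsf{SZK}$ when $\delta<\delta'^2$. In particular, it is not NP-hard unless the polynomial hierarchy collapses.*

*If $1/c^2+1/b>1$, then:*

3. *Every proof system for the black-box problem needs $2^{\Omega(d)}$ queries, even when $n=O(d)$.*
4. *Under the Small Set Expansion Hypothesis, $\mathrm{GapCov}(c,b)$ is NP-hard, even for invertible networks with two hidden layers and constant Jacobian determinant.*

The threshold does not depend on $\delta$ or $\delta'$. If the radius may be doubled, the critical factor in the logarithm is $4/3$. If it may grow by $1+\varepsilon$, the critical factor is about $1/(2\varepsilon)$.

**Contribution 1: A test based on noisy likelihoods.** We compare the covering number, in both directions, with the information density of a single Gaussian channel. This gives parts 1 and 2. It also gives an efficient test when the density of the *Gaussian-smoothed* prior is available, as it is for an idealized diffusion model.

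**Contribution 2: An unconditional lower bound.** Part 3 shows that no black-box proof system needs less slack than this test. We construct a generator whose outputs all lie in clusters, yet which passes every short certificate test about as often as an unclustered generator. Hypercontractivity supplies the exact threshold.

**Contribution 3: Hardness for explicit flows.** Part 4 reaches the same threshold when the weights are public and the exact likelihood is easy to compute. Letting $c\to1$ shows that, under the same hypothesis, $\log\mathrm{Cov}_{\eta,\delta}(P_G)$ is NP-hard to approximate within any constant factor.

An efficient proof system need not give an efficient algorithm. A standard lossy-function construction rules out algorithms even with polynomial slack.

**Proposition 1.4.** *Assume Learning With Errors (LWE) is hard, and fix $\varepsilon>0$. Given an invertible network on $\mathbb R^n$ with two hidden layers, no randomized polynomial-time algorithm distinguishes*
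$$\log\mathrm{Cov}_{2,\delta}(P_G)\le n^{\varepsilon}\qquad\text{from}\qquad \log\mathrm{Cov}_{\sqrt n/20,\,\delta'}(P_G)=\Omega(n).$$

### 1.2 Related Work

Approximate covering numbers also control recovery from more general linear measurements (Adcock and Huang, 2025) and from one-bit measurements (Ma et al., 2026). These guarantees take the covering number as given. Gupta et al. (2024) proved that posterior sampling is cryptographically hard, and Chen et al. (2022) used pseudorandomness to construct generators that fool neural discriminators. We know of no earlier classification of the complexity of estimating the covering number.

At radius zero, the problem is close to entropy approximation, which is complete for non-interactive statistical zero knowledge (Goldreich et al., 1999). Our hashing step is standard in that literature. Adding noise to place a geometric problem in $\mathsf{coAM}$ goes back to Goldreich and Goldwasser (2000). Lemma 3.2 combines Shannon's random coding argument with the pathwise form of Duncan's identity (see Venkat and Weissman, 2012).

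The closest analogue of our threshold is due to Hardt and Moitra (2013). They showed that robust subspace recovery changes from easy to Small-Set-Expansion-hard when the fraction of inliers falls below the relative dimension of the subspace. Our reduction starts from a biclique theorem of Manurangsi (2018). Our clustered oracle resembles Derrida's two-level random energy model, and counting pivotal variables is a standard way to analyze formulas of small width.

Proposition 1.4 applies lossy functions (Peikert and Waters, 2008), using the LWE matrices of Goldwasser et al. (2010). We claim no new technique there.

## 2 Background and Notation

Norms of vectors are Euclidean, logarithms are natural, and NP-hardness refers to many-one reductions. If $X\sim P$ and $X'\sim P'$ can be coupled so that $\|X-X'\|\le\Delta$ except with probability $\beta$, then enlarging the balls gives
$$\mathrm{Cov}_{\eta+\Delta,\,\delta+\beta}(P')\le \mathrm{Cov}_{\eta,\delta}(P).\tag{1}$$

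We use the following published results.

**Statistical difference.** Fix $0<\alpha<\alpha'<1$. Suppose two circuits sample distributions whose total variation (TV) distance is either at most $\alpha$ or at least $\alpha'$. The far case has a constant-round proof, in which the prover identifies the sources of random samples. It therefore has an Arthur–Merlin proof, and this conversion holds relative to any oracle (Goldwasser and Sipser, 1986; Babai and Moran, 1988). If $\alpha<\alpha'^2$, the problem and its complement are in $\mathsf{SZK}$ (Sahai and Vadhan, 2003). If $\mathsf{NP}\subseteq\mathsf{coAM}$, the polynomial hierarchy collapses (Boppana et al., 1987).

**Hypercontractivity** (Bonami, 1970). Let $\mu$ be uniform on $\{\pm1\}^n$ and let $0<q<1$. Let $\nu_v$ be the law obtained from $v$ by flipping each coordinate independently with probability $(1-\sqrt q)/2$. For every set $B$ and every $s>0$,
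$$\big(\mathbb E_{v\sim\mu}\,\nu_v(B)^{1+s}\big)^{1/(1+s)}\le\mu(B)^{1/(1+qs)}.\tag{2}$$

**Bicliques.** The Small Set Expansion Hypothesis (Raghavendra and Steurer, 2010) asserts that for every $\varepsilon>0$ there is $\theta>0$ for which the following is NP-hard. Given a regular graph, decide whether some set of density $\theta$ has edge expansion at most $\varepsilon$, or all such sets have expansion at least $1-\varepsilon$.

Under this hypothesis, Manurangsi (2018) proved the following for every $\zeta>0$. Given a bipartite graph with $M_0$ vertices on each side, it is NP-hard to decide whether it has a biclique with $(1/2-\zeta)M_0$ vertices on each side, or none with $\zeta M_0$ vertices on each side.

**Small-bias sets** (Naor and Naor, 1993). In time $\mathrm{poly}(d/\varepsilon)$ one can construct $a_1,\dots,a_\ell\in\{0,1\}^d$ such that $|\sum_j(-1)^{\langle a_j,u\rangle}|\le\varepsilon\ell$ for all nonzero $u\in\{0,1\}^d$.

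Finally, the **LWE assumption** (Regev, 2009) concerns a prime $Q$ with $t^2\le Q\le\mathrm{poly}(t)$, and $n=\mathrm{poly}(t)$. Let $B\in\mathbb Z_Q^{n\times t}$ and $x\in\mathbb Z_Q^t$ be uniform, and let $e$ have independent rounded $\mathcal N(0,t)$ entries. The assumption is that $(B,Bx+e)$ is computationally indistinguishable from uniform.

## 3 Upper Bound

### 3.1 One Gaussian Channel

Let $X\sim P$ have bounded support, and let $Y\sim\mathcal N(\gamma X,\gamma I)$. The *information density* is
$$\iota=\iota(X,Y)=\log\frac{p(Y\mid X)}{p(Y)}.$$
In the next two lemmas, $0<\lambda<1$ and $a>0$ are arbitrary. First, a small cover limits what the channel reveals.

**Lemma 3.1.** *If $\mathrm{Cov}_{\eta,\delta}(P)\le e^k$, then*
$$\Pr\big[\iota>k+(1+\lambda)\gamma\eta^2/2+2a/\lambda\big]\le\delta+2e^{-a}.$$

Conversely, information accumulates at a rate of half the squared denoising error. If little has accumulated, the denoiser must often have been accurate, and its outputs can serve as centers.

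**Lemma 3.2.** *Suppose $L+a/\lambda\le(1-\lambda)^2\gamma R^2/2$, and put $\theta=\Pr[\iota>L]+2e^{-a}$. Then*
$$\mathrm{Cov}_{R,\theta}(P)\le\lceil ae^L/\lambda\rceil.$$

These lemmas explain the threshold. Choose $\gamma$ so that $\gamma(c\eta)^2/2=bk$. Up to small losses, a Small instance has $\iota\le k+bk/c^2$ with probability at least $1-\delta$. A Large instance has $\iota\ge bk$ with probability at least $\delta'$. The two levels separate exactly when $1/c^2+1/b<1$.

In that case, a constant number of samples of $\iota$ decides the instance. Each needs one sample from $P$ and one evaluation of the density of $P*\mathcal N(0,I/\gamma)$.

### 3.2 Doing Without the Density

A generator does not provide this density. Hashing its seed turns the tail probability of $\iota$ into a distance between two distributions that we can sample.

**Theorem 3.3.** *Suppose $1/c^2+1/b<1$, and let $\beta>0$ be small. For $k$ above a constant, there is a polynomial-time map from instances to pairs of sampling circuits. Their TV distance is at most $\delta+5\beta$ on Small instances and at least $\delta'-5\beta$ on Large instances. In the black-box version, each circuit makes one query.*

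Parts 1 and 2 of Theorem 1.3 follow from the facts on statistical difference by taking $\beta$ small enough. The proofs for this section are in Appendix A.

## 4 Lower Bound

Now suppose $1/c^2+1/b>1$. Then we can choose $q$ with
$$1-1/c^2<q<1/b.\tag{3}$$
Both of our constructions map $N=2^d$ seeds into $\{\pm1\}^n$. In the Large case, the outputs are essentially orthogonal, so nearly $N$ balls are needed at any radius noticeably below $\sqrt n$. In the Small case, about $N^q$ balls of radius $\sqrt{(1-q)n}$ suffice. Condition (3) makes both gaps large enough.

The Large cases rest on a simple packing bound.

**Lemma 4.1.** *Suppose $J$ vectors in $\{\pm1\}^n$ have pairwise inner products at most $\varepsilon n$ and lie in a ball of squared radius $(1-2\varepsilon)n$. Then $J\le1/\varepsilon$.*

### 4.1 One-Cluster Case

A *width-$w$ test* is specified by a family of *certificates*, each of which prescribes the outputs on at most $w$ seeds. Its value $f(G)$ is $1$ if $G$ contains some certificate, meaning that $G$ agrees with it, and $0$ otherwise.

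Once its coins are fixed, a proof system with an optimal prover is such a test. The certificates are the query–answer lists of the accepting runs.

Resampling a $p$ fraction of the seeds can destroy a given certificate with probability about $pw$. The next lemma shows that if the resampled seeds form a cluster, new certificates make up for almost all of this loss.

**Lemma 4.2.** *Let $|I|\le N$, and let $G:I\to\{\pm1\}^n$ be uniform. Put each seed in a set $S$ independently with probability $p$, and draw $v\sim\mu$. Form $G^*$ by replacing the outputs on $S$ with independent samples from $\nu_v$. For every width-$w$ test $f$ with $w\ge1$, and every $0<s\le1$,*
$$\mathbb Ef(G^*)\ge\mathbb Ef(G)-2p^2w^2-5pw^2\big(pN^{q(1+s)}\big)^s.$$

### 4.2 Many Clusters

If $p$ is polynomially smaller than $N^{-q}$, the loss is $pw^2N^{-\Omega(1)}$ for a suitable $s$. We can then repeat the step until every seed belongs to a cluster.

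**Theorem 4.3.** *If $1/c^2+1/b>1$, then for all large $d$ there are $n=O(d)$, $\eta$ and $k$ for which every proof system needs $2^{\Omega(d)}$ queries.*

### 4.3 Explicit Networks

To hide clusters in public weights, we let each block of the output depend on some blocks of the seed. A biclique will correspond to a $q$ fraction of the output that depends on only about a $q$ fraction of the seed. The next lemma converts such Boolean constructions into invertible networks.

**Lemma 4.4.** *Let $F:\{0,1\}^d\to[-1,1]^n$ have coordinates $F_i(u)=\psi_i(\langle a_i,u\rangle)$, where $a_i\in\{0,\dots,Q\}^d$ and each $\psi_i$ is given as a table of rationals. In polynomial time one can build an invertible ReLU network $G$ on $\mathbb R^{d+n}$, with two hidden layers and constant Jacobian determinant, that has the following property. Its output can be coupled with a uniform $u$ so that it is within distance $1$ of $(0,F(u))$ except with probability $1/d$.*

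**Theorem 4.5.** *If $1/c^2+1/b>1$ and the Small Set Expansion Hypothesis holds, then $\mathrm{GapCov}(c,b)$ is NP-hard for these networks.*

Theorems 4.3 and 4.5 are parts 3 and 4 of Theorem 1.3. The proofs for this section are in Appendix B.

## 5 Conclusion

Under LWE, the covering number cannot be estimated efficiently from a general network, even one with exact likelihoods. The curve $1/c^2+1/b=1$ determines how accurately it can be certified from below. This is unconditional for black-box generators. For explicit networks it relies on the Small Set Expansion Hypothesis and on the polynomial hierarchy not collapsing.

We have not settled the case of equality, or whether part 4 of Theorem 1.3 holds without the hypothesis. Our lower bounds are worst-case, and networks trained on natural images may be easier.

## A Upper Bound Proofs

Realize the channel as $Y=Y_\gamma$, where $Y_t=tX+B_t$ and $B$ is an independent standard Brownian motion.

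### A.1 Proof of Lemma 3.1

Let $\bar p$ be the average of the densities $p(\cdot\mid x_j)$ over the centers $x_j$ of the cover. Since $\mathbb E[\bar p(Y)/p(Y)]=1$, we have $\log(\bar p(Y)/p(Y))\le a$ except with probability $e^{-a}$.

Except with probability $\delta$, some center $x_j$, chosen as a function of $X$, is within $\eta$ of $X$. In that case,
$$\log\frac{p(Y\mid X)}{\bar p(Y)}\le k+\log\frac{p(Y\mid X)}{p(Y\mid x_j)}\le k+\frac{\gamma\eta^2}2+\langle X-x_j,B_\gamma\rangle.$$
Given $X$, the last term is a centered Gaussian of variance at most $\gamma\eta^2$. By the Chernoff bound, it exceeds $\lambda\gamma\eta^2/2+a/\lambda$ with probability at most $e^{-a}$. Add the two logarithms and use $a\le a/\lambda$. ∎

### A.2 Proof of Lemma 3.2

Put
$$Z_t=\int e^{\langle x,Y_t\rangle-t\|x\|^2/2}\,dP(x),\qquad m_t=\mathbb E[X\mid Y_t].$$
Itô's formula gives $d\log Z_t=\langle m_t,dY_t\rangle-\frac12\|m_t\|^2dt$. Since $\iota=\langle X,Y_\gamma\rangle-\gamma\|X\|^2/2-\log Z_\gamma$, it follows that
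$$\iota=V+M,\qquad V=\frac12\int_0^\gamma\|X-m_t\|^2dt,\qquad M=\int_0^\gamma\langle X-m_t,dB_t\rangle.$$
The quadratic variation of $M$ is $2V$, so $\mathbb Ee^{-\lambda M-\lambda^2V}\le1$. Hence $\iota\ge(1-\lambda)V-a/\lambda$ except with probability $e^{-a}$.

If this inequality holds and $\iota\le L$, then $V\le(1-\lambda)\gamma R^2/2$. By Markov's inequality, $\|X-m_t\|\le R$ for at least a $\lambda$ fraction of $t\in[0,\gamma]$.

For fixed $x$, let $E_x$ be the set of paths on which $\iota(x,Y_\gamma)\le L$ and $\|x-m_t\|\le R$ for at least a $\lambda$ fraction of times. Let $g(x)=\Pr[E_x\mid X=x]$. We have shown that
$$\mathbb Eg(X)\ge\Pr[\iota\le L]-e^{-a}.$$

By the Cameron–Martin formula, the law of the path given $X=x$ has density $e^{\iota(x,Y_\gamma)}$ with respect to its unconditional law. So $E_x$ has unconditional probability at least $e^{-L}g(x)$.

Draw a center by sampling an unconditional path and taking $m_t$ at a uniform time. It is within $R$ of $x$ with probability at least $\lambda e^{-L}g(x)$. With $\lceil ae^L/\lambda\rceil$ independent centers, $x$ is covered with probability at least
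$$1-e^{-ag(x)}\ge(1-e^{-a})g(x)\ge g(x)-e^{-a}.$$
The expected uncovered mass is at most $\theta$, so some choice of centers achieves this. ∎

### A.3 Proof of Theorem 3.3

Set $a=\log(1/\beta)$. Since $1+b/c^2<b$, we can choose a rational $\lambda\in(0,1)$ with
$$1+(1+\lambda)^3b/c^2<(1-\lambda)^4b.$$

**Discretizing the seed.** The Lipschitz constant of $G$ is at most exponential in a polynomial of its description length. Approximating the seed to polynomially many bits therefore gives a circuit $F$, on uniform $u\in\{0,1\}^D$, whose output is within $\lambda\eta$ of $G(z)$ except with probability $\beta$. In the black-box version, take $F=G$.

Let $P$ be the law of $X=F(u)$. By (1),
$$\text{Small}\Rightarrow\mathrm{Cov}_{(1+\lambda)\eta,\,\delta+\beta}(P)\le e^k,\qquad \text{Large}\Rightarrow\mathrm{Cov}_{(1-\lambda)c\eta,\,\delta'-\beta}(P)>e^{bk}.$$
If $k>D$, the instance cannot be Large, and we output two identical circuits. Otherwise, pad $u$ with unused bits so that $D\log2>bk$.

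**Separating the information densities.** Put $\gamma=2bk/(c\eta)^2$ and
$$L_1=k+(1+\lambda)^3bk/c^2+2a/\lambda,\qquad L_2=(1-\lambda)^4bk-a/\lambda.$$
On Small instances, Lemma 3.1 gives $\Pr[\iota>L_1]\le\delta+3\beta$.

Lemma 3.2 applies with $R=(1-\lambda)c\eta$ and $L=L_2$. Its cover has at most $\lceil e^{bk-1}\rceil\le e^{bk}$ balls. On Large instances we must therefore have $\Pr[\iota>L_2]\ge\delta'-3\beta$.

**Hashing.** For $k$ above a constant, $L_2-L_1\ge4a+2$. Choose an integer $\ell\ge1$ with
$$L_1+2a\le(D-\ell)\log2\le L_2-2a.$$
Let $h:\mathbb F_2^D\to\mathbb F_2^\ell$ be a random affine map, and let $U$ be independent and uniform on $\mathbb F_2^\ell$. We compare
$$(Y,h,h(u))\qquad\text{with}\qquad(Y,h,U).$$
Given $Y$, a seed $u$ has posterior probability $\pi(u)=2^{-D}e^{\iota(F(u),Y)}$.

Consider a Small instance. Seeds with $\iota\le L_1$ have $\pi(u)\le2^{-\ell}\beta^2$. Hash this part of the posterior, and compare the result with the uniform measure of the same mass. By pairwise independence and Cauchy–Schwarz, the expected $L^1$ distance is at most $(2^\ell\sum\pi(u)^2)^{1/2}\le\beta$, where the sum is over these seeds. The other seeds contribute at most their mass to the TV distance. Averaging over $Y$, the distance is at most $\delta+4\beta$.

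Consider a Large instance. Given $Y$, at most $2^De^{-L_2}\le2^\ell\beta^2$ seeds have $\iota>L_2$. Test whether the last component is the hash of one of them. The first distribution passes with probability at least $\delta'-3\beta$, and the second with probability at most $\beta^2$. The distance is at least $\delta'-4\beta$.

**Discretizing the noise.** Round $Y/\gamma$ to a grid of mesh $\Delta$. Replacing the density of $\mathcal N(x,I/\gamma)$ by its cell averages changes it by at most $\Delta n\sqrt\gamma$ in $L^1$. Rounding therefore changes the TV distance by at most this amount, which we make at most $\beta/2$. Polynomial-size circuits sample each rounded distribution to TV error $\beta/4$. This gives the stated bounds. ∎

## B Lower Bound Proofs

### B.1 Proof of Lemma 4.1

The mean $\bar x$ of the vectors satisfies $\|\bar x\|^2\le n/J+\varepsilon n$. Their average squared distance to any point is at least $n-\|\bar x\|^2$. Thus $1-1/J-\varepsilon\le1-2\varepsilon$. ∎

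### B.2 Proof of Lemma 4.2

For each $G$, fix a certificate that it contains and call its domain $C(G)$. Likewise, let $C_i(G)$ be the domain of a fixed contained certificate that avoids seed $i$. In either case, take the empty set if there is no such certificate.

Call $i$ *pivotal* if $f(G)=1$ and $G$ contains no certificate avoiding $i$. All pivotal seeds lie in $C(G)$, so
$$\Pi:=\sum_i\Pr[i\text{ is pivotal}]\le w.$$

Define the following events.

- $A_0$: $G^*$ contains a certificate avoiding $S$.
- $A_i$, for $i\in I$: $G^*$ contains a certificate that meets $S$ exactly in $\{i\}$, but none that avoids $i$ and meets $S$ in at most one seed.

These events are pairwise disjoint, and each implies $f(G^*)=1$.

**Certificates that survive.** Suppose $f(G)=1$ and $A_0$ fails. Then $S$ contains some $i\in C(G)$. Either $i$ is pivotal, or $S$ also meets $C_i(G)$. Hence
$$\Pr[A_0]\ge\mathbb Ef(G)-p\Pi-p^2w^2.\tag{4}$$

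**Certificates that are created.** Condition on $i\in S$. We may generate $G^*$ as follows. Draw $v\sim\mu$ and $G(i)\sim\nu_v$, and draw the other outputs $G_{-i}$ independently and uniformly. The resulting $G$ is uniform. Then replace $G(j)$ by a fresh $x_j\sim\nu_v$ for each $j\in S\setminus\{i\}$.

We define sets $B_i$ and $B_{ij}$, for $j\ne i$, that depend only on $G_{-i}$. If $G$ contains a certificate avoiding $i$, they are all empty. Otherwise:

- $B_i$ is the set of values of $G(i)$ that make $i$ pivotal;
- $B_{ij}$ is the set of replacements for $G(j)$ that create a certificate avoiding $i$.

The event $A_i$ holds whenever $i$ is pivotal in $G$, the set $S\setminus\{i\}$ misses $C(G)$, and $x_j\notin B_{ij}$ for all $j\in S\setminus\{i\}$. Therefore
$$\Pr[A_i]\ge p(1-pw)\Pr[i\text{ is pivotal}]-p\,e_i,\tag{5}$$
where
$$e_i=\mathbb E\Big[\nu_v(B_i)\min\Big\{1,\;p\sum_{j\ne i}\nu_v(B_{ij})\Big\}\Big].$$

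**Applying hypercontractivity.** Treating $\mu(B)\ge1/N$ and $\mu(B)<1/N$ separately, (2) gives
$$\|\nu_v(B)\|_{L^{1+s}(v)}\le N^{qs}\big(\mu(B)+1/N\big).$$
Given $G_{-i}$, the center $v$ is uniform. Use $\min\{1,x\}\le x^s$, then Hölder's inequality $\mathbb E[\phi\psi^s]\le\|\phi\|_{1+s}\|\psi\|_{1+s}^s$, and then the triangle inequality. Writing $\Lambda_i=\sum_{j\ne i}\mu(B_{ij})$ and using $(1+\Lambda_i)^s\le1+\Lambda_i$, we obtain
$$e_i\le p^sN^{qs(1+s)}\;\mathbb E\big[(\mu(B_i)+1/N)(1+\Lambda_i)\big].\tag{6}$$

**Counting pivotal seeds.** First, $\sum_i\mathbb E\mu(B_i)=\Pi\le w$.

Let $G^{(j)}$ be $G$ with its $j$th output resampled uniformly. If $G^{(j)}$ contains a certificate avoiding $i$ and $G$ does not, then $j\in C_i(G^{(j)})$. Since $G^{(j)}$ is uniform,
$$\mathbb E\Lambda_i\le\sum_j\Pr[j\in C_i(G)]\le w.$$

The pair $(G,G^{(j)})$ is exchangeable, so
$$\sum_i\mathbb E[\mu(B_i)\Lambda_i]=\sum_{i\ne j}\Pr\big[i\text{ is pivotal in }G^{(j)},\ G\text{ contains a certificate avoiding }i\big].$$
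On this event, every certificate contained in $G$ uses $i$ or $j$. Thus $j\in C_i(G)$, and $C(G)$ contains $i$ or $j$. Also $i\in C(G^{(j)})$. The event therefore implies
$$\big(i\in C(G),\ j\in C_i(G)\big)\qquad\text{or}\qquad\big(j\in C(G),\ i\in C(G^{(j)})\big).$$
Each alternative holds for at most $w^2$ ordered pairs, so the sum is at most $2w^2$.

Consequently, the expectations in (6) sum over $i$ to at most $w+2w^2+1+w\le5w^2$. Now add (4) and all the inequalities (5). The terms $p\Pi$ cancel, leaving
$$\mathbb Ef(G^*)\ge\mathbb Ef(G)-2p^2w^2-5w^2p^{1+s}N^{qs(1+s)}.\qquad∎$$

### B.3 Proof of Theorem 4.3

Take $q$ as in (3). Choose $q'\in(q,1/b)$, $s\in(0,1]$ and $\varepsilon>0$ so that
$$\kappa:=s\big(q'-q(1+s)\big)>0,\qquad c^2(1-q+\varepsilon)<1-2\varepsilon.$$
Let $n=Cd$ for a large integer $C=C(\varepsilon)$, and set
$$N=2^d,\quad p=N^{-q'},\quad J=\lceil d/p\rceil,\quad k=\lceil\log J\rceil,\quad\eta=\big\lceil\sqrt{(1-q+\varepsilon)n}\,\big\rceil.$$

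**The Large oracle.** Let $G_0$ be uniform. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all pairs of outputs have inner product at most $\varepsilon n$. For large $d$ we have $(c\eta)^2\le(1-2\varepsilon)n$, so Lemma 4.1 gives
$$\mathrm{Cov}_{c\eta,\delta'}(P_{G_0})\ge(1-\delta')\varepsilon N>e^{bk}.$$
The last inequality uses $k=(q'+o(1))\log N$ and $bq'<1$.

**The Small oracle.** Start from $G_0$ with all seeds free. In round $j=1,\dots,J$, draw $v_j\sim\mu$. Each free seed independently joins cluster $j$ with probability $p$. If it joins, it receives a fresh output from $\nu_{v_j}$ and is no longer free. Let $G_j$ be the oracle after round $j$.

The probability that some seed is still free at the end is at most $Ne^{-d}=o(1)$. For $x\sim\nu_v$, the quantity $\|x-\sqrt q\,v\|^2$ is a sum of $n$ independent terms in $[0,4]$, each with mean $1-q$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every output of $G_J$ is within $\eta$ of some $\sqrt q\,v_j$. Then $G_J$ is Small.

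**Comparing them.** Fix the verifier's coins, and let $f$ be the resulting test. Condition on the first $j$ clusters and their outputs. The free outputs are independent and uniform, and $f$ restricts to a width-$w$ test on them. Since $p\le N^{-\kappa}$, Lemma 4.2 gives
$$\mathbb Ef(G_{j+1})\ge\mathbb Ef(G_j)-7pw^2N^{-\kappa}.$$
Sum over the $J\le2d/p$ rounds and average over the coins. Completeness and soundness then give
$$\tfrac13+o(1)\ge\tfrac23-o(1)-14dw^2N^{-\kappa}.$$
Hence $w=\Omega(2^{\kappa d/2}/\sqrt d)$. ∎

### B.4 Proof of Lemma 4.4

Let $\tau=1/(2d^2)$. The first hidden layer computes $(\mathrm{ReLU}(z_j)-\mathrm{ReLU}(z_j-\tau))/\tau$ for $j\le d$. Except with probability $1/(2d)$, these values equal the uniform bits $u_j=\mathbf 1\{z_j>0\}$.

The piecewise linear interpolant of $\psi_i$ on $\{0,\dots,dQ\}$ is a linear combination of a constant and $O(dQ)$ ReLUs. A second hidden layer therefore gives a network $H$ with $H(z)=F(u)$ on the same event.

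With $\tau'=1/(2(d+n))$, define the scaled additive coupling layer
$$G(z,z')=\big(\tau'z,\ \tau'z'+H(z)\big).$$
The linear terms pass through the hidden layers as $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. This map has an explicit inverse, and its Jacobian determinant is $(\tau')^{d+n}$ almost everywhere. By Markov's inequality, $\|\tau'(z,z')\|>1$ with probability at most $1/(4(d+n))$. ∎

### B.5 Proof of Theorem 4.5

Choose $q$ in (3) to be a multiple of $2^{-t}$, for some constant $t$. Then choose a rational $\varepsilon>0$ with
$$c^2(1-q+\varepsilon)<1-4\varepsilon,\qquad b(q+\varepsilon)<1-2\varepsilon.\tag{7}$$
Take a biclique instance with $\zeta=\varepsilon/t$ and sides $L,R$ of size $M_0$. We may assume that $M_0$ exceeds any fixed constant.

Say that $i\in L$ *reads* $j\in R$ if they are not adjacent. A tuple in $L^t$ reads a tuple in $R^t$ if this holds in every coordinate. Put $M=M_0^t$.

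**Claim.**

1. *In the yes case, there are $T\subseteq L^t$ of density at least $q-\varepsilon$ and $U\subseteq R^t$ of density at most $q+\varepsilon$ such that members of $T$ read only members of $U$.*
2. *In the no case, any $T\subseteq L^t$ and $Z\subseteq R^t$ of densities at least $\varepsilon$ contain a reading pair.*

*Proof.* In the yes case, trim the biclique to sides $T_0,Z_0$ with densities in $[1/2-\zeta,1/2]$. Members of $T_0$ read only members of $U_0=R\setminus Z_0$.

Let $\mathcal U$ consist of the $q2^t$ lexicographically largest strings in $\{0,1\}^t$. This set is closed under changing zeros to ones. Let $T$ be the set of tuples whose pattern of membership in $T_0$ lies in $\mathcal U$, and define $U$ from $U_0$ in the same way. Both densities are within $t\zeta=\varepsilon$ of $q$. If $i$ reads $j$, the pattern of $j$ dominates that of $i$. This proves the first statement.

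For the second, we show by induction on $t$ that density $t\zeta$ suffices. The case $t=1$ is the absence of a biclique. For $t>1$, in each of $T$ and $Z$, the first coordinates whose fibers have density at least $(t-1)\zeta$ form a set of density at least $\zeta$. Choose a reading pair of such coordinates, and apply the induction hypothesis to their fibers. ∎

**The generator.** The seed $u$ has one block of $r=\lceil1/\varepsilon\rceil$ bits for each $j\in R^t$, so $d=Mr$. For $i\in L^t$, let $u^{[i]}$ be $u$ with every block that $i$ does not read set to zero. Using an $\varepsilon$-biased set $a_1,\dots,a_\ell$, define
$$F(u)=\Big((-1)^{\langle a_h,u^{[i]}\rangle}\Big)_{i\in L^t,\ h\le\ell}\in\{\pm1\}^n,\qquad n=M\ell.$$
This map has the form required by Lemma 4.4.

**Yes case.** The seed blocks in $U$ determine all output coordinates with $i\in T$. For each setting of those blocks, take the center that has these coordinates and is zero elsewhere. This covers every output with at most $2^{(q+\varepsilon)d}$ balls of squared radius $(1-q+\varepsilon)n$.

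**No case.** Call two seeds *far* if they differ in at least $\varepsilon M$ blocks. For far seeds $u,u'$, the claim shows that fewer than $\varepsilon M$ indices $i$ have $u^{[i]}=u'^{[i]}$. Every other index contributes at most $\varepsilon\ell$ to the inner product. Hence $\langle F(u),F(u')\rangle\le2\varepsilon n$.

Consider the seeds mapped into a ball of squared radius $(1-4\varepsilon)n$. By Lemma 4.1, a maximal pairwise far family of them has at most $1/(2\varepsilon)$ members. At most $2^M2^{\varepsilon d}\le2^{2\varepsilon d}$ seeds fail to be far from any given seed. The ball therefore has mass at most $2^{-(1-2\varepsilon)d}/(2\varepsilon)$.

**The instance.** Apply Lemma 4.4, and set
$$\eta=\big\lceil\sqrt{(1-q+\varepsilon)n}\,\big\rceil+1.$$
Choose an integer $k$ between $(q+\varepsilon)d\log2$ and that value plus $2$. By (1), the yes case is Small for large $d$.

By (7), for large $d$ we have $c\eta+1\le\sqrt{(1-4\varepsilon)n}$. In the no case, (1) and (7) then give
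$$\mathrm{Cov}_{c\eta,\delta'}(P_G)\ge(1-\delta'-1/d)\cdot2\varepsilon\cdot2^{(1-2\varepsilon)d}>e^{bk},$$
so the instance is Large. Since $t$ and $\varepsilon$ are constants, the reduction runs in polynomial time. ∎

### B.6 Proof of Proposition 1.4

Let $t$ be the LWE dimension. Put $d=t^{\lceil2/\varepsilon\rceil}$ and $n_0=Cd$ for a large absolute constant $C$. Choose a prime $Q\in[n_0^3,2n_0^3]$.

For $A\in\mathbb Z_Q^{n_0\times d}$, define $F(u)=\psi(Au)$ on $\{0,1\}^d$, where $\psi(x)=\mathrm{dist}(x/Q,\mathbb Z)$ acts coordinatewise. Apply Lemma 4.4 to obtain a network $G$ in dimension $n=n_0+d\le2n_0$.

Suppose first that $A=BS+E$, where $B\in\mathbb Z_Q^{n_0\times t}$ and $S\in\mathbb Z_Q^{t\times d}$ are uniform and $E$ is LWE noise. With probability $1-o(1)$, all entries of $E$ have magnitude at most $t$. Then, for every $u$,
$$\|F(u)-\psi(BSu)\|\le\sqrt{n_0}\,dt/Q\le1.$$
There are at most $Q^t$ values of $Su$. By (1), $\log\mathrm{Cov}_{2,\delta}(P_G)\le t\log Q\le n^\varepsilon$ for large $t$.

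Suppose instead that $A$ is uniform. Distinct nonzero $u,u'\in\{0,1\}^d$ are linearly independent over $\mathbb Z_Q$, so $Au$ and $Au'$ are independent and uniform. The squared coordinates of $F(u)-F(u')$ are independent, lie in $[0,1/4]$, and have mean $1/24+o(1)$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all such pairs are at distance at least $\sqrt{n_0}/6$. A ball of radius $\sqrt n/20+1<\sqrt{n_0}/12$ then contains the images of at most two seeds, counting the zero seed. By (1), $\log\mathrm{Cov}_{\sqrt n/20,\delta'}(P_G)\ge d\log2-O(1)=\Omega(n)$.

A hybrid argument over the $d$ columns shows that the two distributions of $A$ are indistinguishable under LWE. An algorithm for the stated problem would distinguish them. ∎
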